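# The Minimax Rate for k-fold Synthetic Control under Strongly Mixing Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim (2024) shows that averaging pre-treatment outcomes within folds of length $\Delta$ can recover synthetic control weights from a fixed number of controls. We determine the best possible rate of recovery. We assume well-conditioned loadings, and factors that are independent of the shocks, have bounded second moments and have non-degenerate fold means. The shocks are stationary and may be dependent across units. They have $q>2$ moments and strong mixing coefficients $O(\tau^{-p})$, where $p(1-2/q)>1$. With $T_0$ pre-treatment periods, the minimax error in matching the treated unit's loadings is of order

$$T_0^{-1/2}+\Delta^{-1/2-p(1-1/q)}.$$

The second term is a failure of identification: we construct two non-Gaussian models whose weights differ by this order and whose outcome processes have exactly the same law. A clipped instrumental variable estimator attains the rate. Estimators whose limits depend only on means and autocovariances, including fold-averaged least squares, cannot attain it. We also obtain the minimax rate for the average treatment effect.

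**Keywords:** Synthetic Control, Minimax Rate, Strong Mixing, Errors in Variables

**JEL Classification:** C13, C22, C23

## 1 Introduction

With a fixed number of control units, the synthetic control method of Abadie, Diamond, and Hainmueller (2010) faces an errors-in-variables problem. The controls measure the latent factors with noise, so least squares generally fails to match the treated unit's loadings even in long panels (Ferman and Pinto, 2021).

Lim (2024) splits the $T_0$ pre-treatment periods into $k$ folds of length $\Delta$ and fits the weights to the fold means. His demeaned block synthetic control estimator (DBSCM) matches the loadings as $\Delta\to\infty$, provided a match exists and the factors' fold means have a positive-definite covariance matrix. His shocks need only be stationary and strongly mixing at rate $\tau^{-p}$, with $2+p$ moments and $p>2$. The result gives no rate. We ask how accurate any estimator can be under assumptions of this kind.

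The closest quantitative result is due to Sun, Ben-Michael, and Feller (2024). For independent sub-Gaussian shocks, they bound the bias of temporally aggregated weights by a quantity of order $\Delta^{-1/2}+T_0^{-1/2}$ in our notation. Averaging also appears in Amjad, Shah, and Shen (2018), and goes back to Wald (1940). Hirshberg (2021) analyzes least squares with noisy controls. Fry (2023) uses other units as instruments, which requires their shocks to be uncorrelated with those of the units being fitted. Rosenberg (2026) bounds the reliability of a slowly moving variable from a bound on the autocorrelation of its measurement error. Zhu (2019) gives minimax results for large factor models with independent normal errors. None of these papers determines what a mixing condition identifies when the number of controls is fixed.

Our first contribution is an example. Put

$$\kappa:=\tfrac12+p\left(1-\tfrac1q\right).$$

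For every $\Delta$ we construct two models, each with factors independent of the shocks, that generate the same outcome process although their weights differ by order $\Delta^{-\kappa}$. In the classical errors-in-variables model, identification fails through a Gaussian component of the latent regressor (Reiersøl, 1950; Ben-Moshe, 2021). Our factor is a Poisson moving sum and has no such component. We change its loading and compensate by adding a signed Lévy measure to the shocks. The main work is to show that this defines a stationary probability law with the required mixing rate.

Our second contribution is an estimator with error of order $T_0^{-1/2}+\Delta^{-\kappa}$ under Assumptions 1–4 below. This is therefore the minimax rate. Independence of factors and shocks, which Lim does not assume, is needed here. Without it the minimax rate is $\Delta^{-1/2}$.

Our third contribution is to show that second-moment methods cannot reach the optimal rate. Table 1 collects the results.

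| Setting | Term in $\Delta$ | Exponent at $p=4$, $q=6$ |
|---|---|---|
| Minimax, factors may depend on shocks (Remark 2) | $\asymp\Delta^{-1/2}$ | $1/2$ |
| DBSCM (Example 1) | $\gtrsim\Delta^{-1}$ | $1$ |
| Any autocovariance-based estimator (Theorem 4) | $\gtrsim\Delta^{-p(1-2/q)}$ | $8/3$ |
| **Minimax (Theorem 3)** | $\asymp\Delta^{-\kappa}$ | $23/6$ |
| Our estimator with Gaussian shocks (Theorem 2) | $\lesssim\Delta^{-p-1}$ | $5$ |

*Table 1: Worst-case error in matching the loadings. All rows but the first assume that factors and shocks are independent.*

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|X\|_r:=(\mathbb E\|X\|^r)^{1/r}$. The standard basis vectors are $\mathbf e_1,\mathbf e_2,\dots$. We write $[x]_h:=\max\{-h,\min\{x,h\}\}$ for clipping. Constants in $\lesssim$ and $\asymp$ depend only on the parameters $(J,F,p,q,K,\theta)$ of Section 2, and never on $(\Delta,k,T_1)$.

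**Structure of Paper:** Section 2 sets out the model and the estimator, and Section 3 states the results. Proofs of the theorems and the corollary are in the Appendix.

## 2 Model and Estimator

### 2.1 Model and Motivation

We use Lim's differenced model, in which one of $J+1$ controls has been subtracted from every other unit to remove the common time effect. For $t=1,\dots,T_0+T_1$ we observe

$$Y_{0t}=C_0+M_0'\lambda_t+u_{0t}+\alpha_{0t}\mathbb 1\{t>T_0\},\qquad Y_t=C+M\lambda_t+u_t\in\mathbb R^J. \tag{2.1}$$

Here $\lambda_t\in\mathbb R^F$, the matrix $M$ is $J\times F$, and the effects $\alpha_{0t}$ are unrestricted constants. Let $T_0=k\Delta$ with $k\ge F+1$. Write $\bar\lambda^s$ for the mean of $\lambda_t$ over the fold $(s-1)\Delta<t\le s\Delta$, and $\bar\lambda$ for its pre-treatment mean.

Throughout, we fix $J\ge F\ge1$, a constant $K\ge1$, and $q>2$ and $p$ with $p(1-2/q)>1$.

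**Assumption 1** (Loadings). *$|C_0|,\|C\|,\|M_0\|,\|M\|\le K$ and $M'M\succeq I_F/K$.*

**Assumption 2** (Shocks). *The process $U_t:=(u_{0t},u_t')'$, $t\in\mathbb Z$, is strictly stationary with mean zero and $\|U_t\|_q\le K$. For $\tau\ge1$,*

$$a(\tau):=\sup_{E\in\sigma(U_t:\,t\le0),\ E'\in\sigma(U_t:\,t\ge\tau)}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le K\tau^{-p}.$$

**Assumption 3** (Factors). *$\mathbb E\|\lambda_t\|^2\le K$ for every $t$, and almost surely*

$$\Omega:=\frac1k\sum_{s=1}^k(\bar\lambda^s-\bar\lambda)(\bar\lambda^s-\bar\lambda)'\succeq I_F/K.$$

**Assumption 4** (Independence). *The processes $(\lambda_t)$ and $(U_t)$ are independent.*

With $q=2+p$, Assumption 2 is Lim's moment and mixing condition, and $p(1-2/q)>1$ becomes his restriction $p>2$. Assumption 3 is a finite-sample form of his positive-definiteness condition. It permits non-stationary factors, and makes $\Delta$ a time scale at which their variation survives averaging. The rank condition in Assumption 1 and Assumption 4 are our additions.

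Fix $\theta\in(0,1/4)$ and let $\mathcal P$ be the class of models satisfying Assumptions 1–4. The minimax error for the weights is

$$\mathcal R_W:=\inf\Big\{r:\ \text{some estimator }\widehat W\text{ has }\sup_{\mathcal P}\mathbb P\big(\|M'\widehat W-M_0\|>r\big)\le\theta\Big\}.$$

Define $\mathcal R_\alpha$ in the same way for the loss $|\widehat\alpha-\bar\alpha|$, where $\bar\alpha:=T_1^{-1}\sum_{t>T_0}\alpha_{0t}$. Then $2\mathcal R_\alpha$ is the infimal length of a fixed-length confidence interval for $\bar\alpha$ with coverage $1-\theta$ throughout $\mathcal P$.

To see where $\kappa$ comes from, average the residual at the true weights over one part of a fold, and use the controls in a distant part as instruments. The usual covariance inequality bounds the covariance between the two by order $\Delta^{-p(1-2/q)}$. The averaged residual typically has size $\Delta^{-1/2}$. If it is clipped at that level, the inequality for a bounded variable applies and gives $\Delta^{-1/2}\Delta^{-p(1-1/q)}=\Delta^{-\kappa}$.

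Away from the true weights, however, such clipping can remove the signal, especially when the factors are occasionally very large. We therefore let the threshold depend on the size of the controls, and reduce it gradually.

### 2.2 Estimator

The estimator combines instruments from other periods (Griliches and Hausman, 1986), jackknifing (Angrist, Imbens, and Krueger, 1999) and clipping (Huber, 1964). It uses $F$ and three tuning constants: an integer $m\ge3$ and numbers $A,R>0$.

Put $\ell:=\lfloor\Delta/m\rfloor$. Divide the first $m\ell$ periods of each fold into $m$ consecutive *cells* of length $\ell$, and number the $n:=km$ cells chronologically. Let $y_i$ be the mean of $Y_{0t}$ in cell $i$. For a set $S$ of $F$ controls, let $x_i\in\mathbb R^{F+1}$ consist of a one followed by their means in cell $i$. Write $i'\sim i$ if the two cells are in the same fold and $|i-i'|\ge2$. Define

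$$z_i:=\frac1m\sum_{i'\sim i}x_{i'},\qquad G_S:=\frac1n\sum_{i=1}^nz_ix_i'. \tag{2.2}$$

Select a set $S$ maximizing $|\det G_S|$. Put $h:=A/\sqrt\ell$, $r_j:=2^{-j}R$ and $\beta_0:=0$, and iterate

$$\beta_{j+1}:=\beta_j+\operatorname{Proj}_{2r_j}\left(G_S^{-1}\frac1n\sum_{i=1}^nz_i\,\big[y_i-x_i'\beta_j\big]_{h+r_j\|x_i\|}\right), \tag{2.3}$$

where $\operatorname{Proj}_r$ is the projection onto the centered ball of radius $r$. Stop at the first $j$ with $r_j\le T_0^{-1/2}$.

The estimator $\widehat W$ assigns the last $F$ coordinates of $\beta_j$ to the controls in $S$, and zero to the rest. If $\ell=0$ or $G_S$ is singular, set $\widehat W=0$. The weights may be negative, and always satisfy $\|\widehat W\|\le4R$.

## 3 Main Results

Below, $K_0$ denotes a sufficiently large constant depending only on $(J,F,p,q)$.

### 3.1 Two Observationally Equivalent Models

In the next theorem, the first coordinate is the treated unit and the second is a control.

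**Theorem 1** (Exact equivalence). *Let $\Delta\ge1$ and $\varepsilon:=4^{-p}\Delta^{-\kappa}/288$. There are a scalar process $\lambda^*$ and bivariate processes $U^{(0)},U^{(1)}$, each independent of $\lambda^*$, with the following properties.*

1. *$\lambda^*$ is stationary with mean zero, autocovariance $(1-|\tau|/\Delta)_+$ and fourth moment $3+\Delta^{2p/q}$. Its values at dates $t\le0$ are independent of those at dates $t\ge\Delta$.*
2. *$U^{(0)}$ and $U^{(1)}$ are strictly stationary with mean zero and $a(\tau)\le\tau^{-p}$. Their $q$th moments are bounded by a constant depending only on $q$.*
3. *As processes indexed by $t\in\mathbb Z$,*

$$\begin{pmatrix}0\\1\end{pmatrix}\lambda_t^*+U_t^{(0)}\ \overset{d}{=}\ \begin{pmatrix}\varepsilon\\1\end{pmatrix}\lambda_t^*+U_t^{(1)}. \tag{3.1}$$

The factor consists of bursts of height $\Delta^{p/q}$ and length $\Delta$. The shocks in the first model consist of Gaussian noise in the treated unit and much rarer bursts of the same shape. Equation (3.1) then dictates the characteristic function of $U^{(1)}$, and this function has a signed Lévy measure.

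Such laws are called quasi-infinitely divisible (Lindner, Pan, and Sato, 2018). The idea that a small negative part of a Lévy measure can be absorbed comes from the theory of decomposition of probability laws (Linnik and Ostrovskii, 1977). We need a quantitative, shift-invariant version, which we prove directly.

Adding a level shift to the factor at the treatment date turns Theorem 1 into a statement about treatment effects.

**Corollary 3.1.** *Let $K\ge K_0$. For all $\Delta$, $k$ and $T_1$, there are two models of the form (2.1) such that:*

1. *both satisfy Assumptions 1, 2 and 4, have $\mathbb E\|\lambda_t\|^2\le F+1$, and have $\mathbb P(\Omega\not\succeq I_F/2)\lesssim\Delta^{2p/q}/k$;*
2. *the observed panel has the same law in both;*
3. *$(M_0,\alpha_{0t})=(0,\varepsilon)$ in the first and $(M_0,\alpha_{0t})=(\varepsilon\mathbf e_1,0)$ in the second, for every $t>T_0$.*

*Hence every integrable estimator of $\alpha_{0t}$ has absolute bias at least $\varepsilon/2$ in one of the models. Every test of no effect rejects with the same probability in both.*

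The corollary covers a fixed number of post-treatment periods, which is Lim's setting. Both models have a perfect fit with weights in the simplex.

### 3.2 The Minimax Rate

**Theorem 2** (Upper bound). *There are $m,A,R$ and $K'$, depending only on $(J,F,p,q,K,\theta)$, such that under Assumptions 1–4 the estimator of Section 2.2 satisfies*

$$\mathbb P\Big(\|M'\widehat W-M_0\|>K'\big(T_0^{-1/2}+\Delta^{-\kappa}\big)\Big)\le\theta.$$

*If $(U_t)$ is also Gaussian, the bound holds with $p+1$ in place of $\kappa$.*

Since $p+1>\kappa$, Theorem 1 would be false for large $\Delta$ if the shocks were required to be Gaussian.

**Theorem 3** (Minimax rates). *Let $K\ge K_0$. For the class defined by Assumptions 1–4, uniformly over $\Delta\ge1$, $k\ge F+1$ and $T_1\ge1$,*

$$\mathcal R_W\asymp T_0^{-1/2}+\Delta^{-\kappa},\qquad \mathcal R_\alpha\asymp T_1^{-1/2}+T_0^{-1/2}+\Delta^{-\kappa}.$$

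Thus the loadings can be matched at the parametric rate if and only if $\Delta\gtrsim T_0^{1/(2\kappa)}$. Under Lim's moment condition $q=2+p$,

$$\kappa=p-\frac12+\frac2{p+2}>2,$$

so $\Delta\gtrsim T_0^{1/4}$ always suffices.

**Remark 1.** The lower bound uses shocks that are dependent across units, as Lim's assumptions allow. We make no optimality claim for the smaller class with independent units. We also do not optimize constants or treat eigenvalues of $\Omega$ that tend to zero.

### 3.3 Comparison with Existing Estimators

**Example 1.** Let $J=F=1$, $M=1$, $M_0=1/2$ and $U_t\overset{iid}\sim\mathcal N(0,I_2)$. Let $k$ be even and $\lambda_t=(-1)^s$ on fold $s$.

Across folds, the sample variance of the control's means is $1+\Delta^{-1}+O_p(T_0^{-1/2})$. Their sample covariance with the means of $Y_{0t}-Y_t/2$ is $-1/(2\Delta)+O_p(T_0^{-1/2})$. The unpenalized DBSCM weight is therefore

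$$\frac12-\frac1{2(\Delta+1)}+O_p(T_0^{-1/2}).$$

A ridge penalty, an $\ell_1$ penalty or a norm constraint can only move it further toward zero. So DBSCM needs $\Delta\gtrsim T_0^{1/2}$ to reach the parametric rate. $\square$

Linear instrumental variable estimators remove this particular bias, but they face a limit of their own.

**Theorem 4** (Second moments do not suffice). *Let $J=F=1$, $K\ge K_0$, $\Delta\ge1$ and $\varepsilon_2:=4^{-p}\Delta^{-p(1-2/q)}/48$. There are two stationary models for the untreated outcomes, with factor $\lambda^*$, $M=1$ and $M_0=\frac12\pm\varepsilon_2$, whose outcomes have the same means and the same autocovariance matrices at all lags. Both satisfy Assumptions 1, 2 and 4, and $\mathbb P(\Omega\ge1/2)\to1$ as $k\to\infty$.*

*Consequently, if the probability limit of a weight estimator as $k\to\infty$ depends only on these moments, that limit is wrong by at least $\varepsilon_2$ in one of the two models.*

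The ratio $\varepsilon_2/\Delta^{-\kappa}$ is of order $\Delta^{1/2+p/q}$. The gain from clipping is thus at least of order $\sqrt\Delta$, however large $q$ is.

**Remark 2** (The role of independence). If $K\ge K_0$ and Assumption 4 is dropped, then $\mathcal R_W\asymp\Delta^{-1/2}$.

For the upper bound, take the unpenalized DBSCM weights $\widetilde W$ over a fixed ball large enough to contain a solution of $M'W=M_0$. Comparing the objective at $\widetilde W$ and at that solution, and using the triangle inequality, gives

$$\|\Omega^{1/2}(M'\widetilde W-M_0)\|^2\lesssim k^{-1}\textstyle\sum_s\|\bar U^s\|^2,$$

where $\bar U^s$ is the fold mean of $U_t$. The right side has expectation $\lesssim1/\Delta$ by Lemma A.1. This is essentially the bound of Sun et al. (2024).

For the lower bound, let $M=(I_F,0)'$ and take zero intercepts. Let $\lambda_t$ be constant on folds with independent $\mathcal N(0,I_F)$ values, and zero after $T_0$. Let $\omega_t$ be independent standard white noise, demeaned within each fold. Set

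$$M_0=\pm\Delta^{-1/2}\mathbf e_1,\qquad u_{0t}=\omega_t\mp\Delta^{-1/2}\lambda_{1t}\quad(1\le t\le T_0),$$

and take all remaining shocks independent standard normal. Under either sign the shocks are i.i.d. standard normal, and the observed panel has the same law.

The matrix $\Omega$ is almost surely nonsingular for each $k\ge F+1$ and tends to $I_F$. So $\mathbb P(\Omega\succeq I_F/K)\ge3/4$ for all such $k$ when $K_0$ is large. Lemma A.2 then gives $\mathcal R_W\ge\Delta^{-1/2}$.

## A Auxiliary Lemmas

**Lemma A.1.** *Suppose Assumption 2 holds. Let $X$ and $X'$ be real random variables measurable with respect to $(U_t)_{t\le t_0}$ and $(U_t)_{t\ge t_0+\tau}$ respectively.*

1. *If $r,r'\in(1,\infty]$ and $1/r+1/r'<1$, then $|\operatorname{Cov}(X,X')|\le8a(\tau)^{1-1/r-1/r'}\|X\|_r\|X'\|_{r'}$.*
2. *If $(U_t)$ is Gaussian, then $|\operatorname{Cov}(X,X')|\le2\pi a(\tau)\|X\|_2\|X'\|_2$.*
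3. *The mean of $U_t$ over $\ell$ consecutive dates has $L^2$ norm $\lesssim\ell^{-1/2}$.*

*Proof.* Part 1 is in Hall and Heyde (1980, Theorem A.5 and Corollaries A.1–A.2). Part 2 is due to Kolmogorov and Rozanov (1960). Part 3 follows from part 1 with $r=r'=q$, since $\sum_\tau\tau^{-p(1-2/q)}<\infty$. $\square$

Let $\lambda^{\rm det}$ be the pre-treatment path that equals $\mathbf e_r$ on fold $s$, where $r\in\{0,\dots,F\}$, $r\equiv s\pmod{F+1}$ and $\mathbf e_0:=0$. Each value has frequency $\pi_r\ge1/(2F+2)$. For this path,

$$v'\Omega v\ge\sum_{r=1}^F\pi_0\pi_rv_r^2\ge\frac{\|v\|^2}{(2F+2)^2}.$$

It therefore satisfies Assumption 3 when $K\ge K_0$. The next lemma is a form of Le Cam's two-point method.

**Lemma A.2.** *Consider two models with the same $M$. Suppose that either*

1. *both belong to $\mathcal P$, and their observed laws are within total variation distance $1/2$; or*
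2. *their observed laws coincide, $K\ge K_0$, and both satisfy Assumptions 1, 2 and 4, with $\mathbb E\|\lambda_t\|^2\le F+1$ and $\mathbb P(\Omega\succeq I_F/K)\ge3/4$.*

*Then $\mathcal R_W$ is at least half the distance between their values of $M_0$, and $\mathcal R_\alpha$ is at least half the distance between their values of $\bar\alpha$. The same holds if Assumption 4 is dropped throughout.*

*Proof.* In case 1, let $r$ be less than half the relevant distance. No value of the estimator has loss at most $r$ in both models. The two error probabilities therefore sum to at least $1/2$, so one of them exceeds $\theta$.

In case 2, replace the pre-treatment factor path by $\lambda^{\rm det}$ on the event $\Omega\not\succeq I_F/K$. This preserves Assumption 4 and puts both models in $\mathcal P$. It changes each observed law by at most $1/4$ in total variation, so case 1 applies. $\square$

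## B Proof of Theorems

### B.1 Proof of Theorem 1

Set

$$b:=\frac{(4\Delta)^{-p}}{48},\qquad H:=\Delta^{p/q},\qquad \nu:=\frac1{\Delta H^2}.$$

Then $\varepsilon=bH/(6\sqrt\Delta)$, $bH^q\le1$ and $\varepsilon H\le1$. All time intervals below are intervals of integers.

Let $g_s$ be the indicator sequence of $[s,s+\Delta)$, and let $(N_s)_{s\in\mathbb Z}$ be independent Poisson variables with mean $\nu$. Define

$$\widetilde\lambda:=H\sum_sN_sg_s,\qquad \lambda^*:=\widetilde\lambda-\mathbb E\widetilde\lambda.$$

The autocovariance of $\lambda^*$ is $H^2\nu(\Delta-|\tau|)_+$ and its fourth cumulant is $H^4\nu\Delta=H^2$. Also $\lambda_t^*$ depends only on the $N_s$ with $t-\Delta<s\le t$. This proves part 1.

A *path* is a pair of sequences, one for the treated unit and one for the control. For $j\in\mathbb Z$, define the block $B_j:=[j\Delta,(j+1)\Delta)$ and the window $\mathcal I_j:=[(j-1)\Delta,(j+3)\Delta)$.

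In Steps 1 and 2 we fix $j$ and work with finite signed measures on the finite-dimensional space of paths vanishing outside $\mathcal I_j$. Products denote convolution, $1$ denotes the point mass at zero, and power series converge in total variation. We use two standard facts: $|\mu\mu'|\le|\mu||\mu'|$, and convolution with a nonnegative measure preserves inequalities.

Let $V\sim\mathrm{Unif}[0,1]$ and $\zeta\sim\mathcal N(0,1)$ be independent. Define:

- $D_s:=\delta_{(0,Hg_s)}-\delta_{(\varepsilon Hg_s,Hg_s)}$, a difference of point masses;
- $\gamma_j$, the law of $(y,0)$, where the $y_t$ are independent $\mathcal N(0,1/2)$ on $B_j\cup B_{j+1}$ and zero elsewhere;
- $\gamma_{s,n}$, the law of $(\zeta g_s/\sqrt{2n\Delta},\,0)$;
- $Q_{s,n}$, the law of $\big((\varepsilon HV+\zeta/\sqrt{2n\Delta})g_s,\ Hg_s\big)$.

Write $Q_s:=Q_{s,1}$. For an interval $I$, put $Q_I:=|I|^{-1}\sum_{s\in I}Q_s$, and abbreviate $Q:=Q_{B_j}$. Comparing normal densities gives $Q_{s,n}\le\sqrt n\,Q_s$.

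**Step 1: Gaussian noise makes the signed correction small.** Define

$$E_j:=\exp\Big(\nu\sum_{s\in B_j}D_s\Big)\gamma_j,$$

a signed measure of total mass one. We show that

$$|E_j-\gamma_j|\le\sum_{n\ge1}(bQ)^n\gamma_j. \tag{B.1}$$

Let $\phi$ be the standard normal density. Since $|x|e^{-x^2/4}\le1$, we have $|\phi'|\le\sqrt2\,\phi*\phi$. With $w:=\varepsilon H\sqrt{2n\Delta}$, it follows that

$$|\phi(x)-\phi(x-w)|\le\sqrt2\int_0^w(\phi*\phi)(x-v)\,dv.$$

The right side is $\sqrt2w$ times the density of $wV$ plus two independent standard normals. Pushing both sides forward under $x\mapsto(xg_s/\sqrt{2n\Delta},\,Hg_s)$ gives

$$|D_s\gamma_{s,n}|\le\sqrt2w\,Q_{s,n}\gamma_{s,n}\le2\varepsilon Hn\sqrt\Delta\;Q_s\gamma_{s,n}. \tag{B.2}$$

For $s_1,\dots,s_n\in B_j$, the matrix $\sum_ig_{s_i}g_{s_i}'/(2n\Delta)$ is supported on $B_j\cup B_{j+1}$ and has norm at most $1/2$. Hence

$$\gamma_j=\gamma_{s_1,n}\cdots\gamma_{s_n,n}\gamma'$$

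for some possibly degenerate Gaussian law $\gamma'$. Applying (B.2) to each of the $n$ factors yields

$$|D_{s_1}\cdots D_{s_n}\gamma_j|\le(2\varepsilon Hn\sqrt\Delta)^n\,Q_{s_1}\cdots Q_{s_n}\gamma_j.$$

Summing over $s_1,\dots,s_n$ and using $n^n/n!\le3^n$,

$$\frac1{n!}\Big|\Big(\nu\sum_{s\in B_j}D_s\Big)^n\gamma_j\Big|\le\frac{n^n}{n!}\Big(\frac{2\varepsilon\sqrt\Delta}H\Big)^nQ^n\gamma_j\le(bQ)^n\gamma_j.$$

Summing over $n\ge1$ proves (B.1).

**Step 2: Rare bursts restore positivity.** Define

$$\Pi_j:=\frac1\Delta\sum_{(j-1)\Delta<r\le j\Delta}\ \sum_{n\ge1}\frac{\big(4b\,Q_{[r,r+2\Delta)}\big)^n}n,\qquad Z_j:=(1-4b)\exp(\Pi_j).$$

All paths involved vanish outside $\mathcal I_j$. The total mass of $\Pi_j$ is $-\log(1-4b)$, so $Z_j$ is a probability measure. Put

$$P_j^{(0)}:=Z_j\gamma_j,\qquad P_j^{(1)}:=Z_jE_j.$$

Both have total mass one. We claim that

$$P_j^{(d)}\ge(1-4b)\gamma_j,\qquad d=0,1. \tag{B.3}$$

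For $d=0$ this follows from $\exp(\Pi_j)\ge1$.

For $d=1$, note that each interval $[r,r+2\Delta)$ in the definition of $\Pi_j$ contains $B_j$, so $2Q_{[r,r+2\Delta)}\ge Q$. Therefore $\Pi_j=\sum_{n\ge1}(2bQ)^n/n+\Pi_j'$ with $\Pi_j'\ge0$, and

$$Z_j=(1-4b)\exp(\Pi_j')(1-2bQ)^{-1}.$$

By (B.1),

$$E_j\ge\Big(1-\sum_{n\ge1}(bQ)^n\Big)\gamma_j=(1-2bQ)(1-bQ)^{-1}\gamma_j.$$

Convolving with the nonnegative measure $Z_j$ gives

$$P_j^{(1)}\ge(1-4b)\exp(\Pi_j')(1-bQ)^{-1}\gamma_j\ge(1-4b)\gamma_j.$$

This proves (B.3). In particular, $P_j^{(1)}$ is a probability measure.

**Step 3: Stationarity and equivalence.** Let $\widetilde U^{(d)}$ be the sum over $j\in\mathbb Z$ of independent paths with laws $P_j^{(d)}$, drawn independently of $\widetilde\lambda$. Every date lies in four windows, so the sum is well defined.

Let $\psi=(\psi_0,\psi_1)$ be a finitely supported path. Every date belongs to exactly two of the sets $B_j\cup B_{j+1}$. Hence

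$$\mathbb Ee^{\mathrm i\langle\psi,\widetilde U^{(d)}\rangle}=\exp\Big\{-\tfrac12\|\psi_0\|^2+\sum_j\int(e^{\mathrm i\langle\psi,x\rangle}-1)\,\Pi_j(\mathrm dx)+d\,\nu\sum_{s\in\mathbb Z}\widehat D_s(\psi)\Big\}, \tag{B.4}$$

where $\widehat D_s$ is the Fourier transform of $D_s$. Only finitely many terms are nonzero.

The intervals $((j-1)\Delta,j\Delta]$ partition $\mathbb Z$, so $\sum_j\Pi_j$ is invariant under a shift by one period. The other terms in (B.4) are also invariant. Thus $\widetilde U^{(d)}$ is strictly stationary.

The characteristic function of $(d\varepsilon\widetilde\lambda,\widetilde\lambda)$ is

$$\exp\Big\{\nu\sum_s\big(e^{\mathrm i\langle\psi,(0,Hg_s)\rangle}-1\big)-d\,\nu\sum_s\widehat D_s(\psi)\Big\}.$$

Its product with (B.4) is the same for $d=0$ and $d=1$. This proves (3.1) for the uncentered processes.

**Step 4: Mixing.** If $\tau\ge4\Delta$, no window meets both $\{t\le0\}$ and $\{t\ge\tau\}$, so $a(\tau)=0$.

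For smaller $\tau$, replace the four summands whose windows contain date $0$ by independent draws from the corresponding $\gamma_j$. By (B.3), this changes the law of the process by at most $16b$ in total variation. Each $\gamma_j$ has independent coordinates, and every other window lies on one side of date $0$. So in the modified process, the values at $t\le0$ are independent of those at $t\ge1$.

Each of the three probabilities in the definition of $a(\tau)$ has changed by at most $16b$. Therefore

$$a(\tau)\le48b=(4\Delta)^{-p}\le\tau^{-p}\qquad(1\le\tau<4\Delta).$$

**Step 5: Moments.** By (B.1), both $P_j^{(0)}$ and $P_j^{(1)}$ are bounded above by $\exp(\Pi_j)(1-bQ)^{-1}\gamma_j$. This measure expands as a nonnegative combination of laws $Q_{s_1}\cdots Q_{s_n}\gamma_j$, $n\ge0$. For each $n$, the coefficients sum to the coefficient of $z^n$ in $(1-4bz)^{-1}(1-bz)^{-1}$, which is at most $(5b)^n$.

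Under any one of these laws, Minkowski's inequality bounds the $L^q$ norm of the path at a given date by $c_q(1+nH)$, where $c_q$ depends only on $q$. The $q$th moment under $P_j^{(d)}$ is therefore at most

$$c_q^q\sum_{n\ge0}(5b)^n(1+nH)^q\le c_q'(1+bH^q)\le2c_q',$$

where we used $5b\le5/48$ and $H\ge1$. Only four summands contribute at each date, so $\widetilde U^{(d)}_t$ has a $q$th moment bounded in terms of $q$.

Finally, put $U^{(d)}:=\widetilde U^{(d)}-\mathbb E\widetilde U^{(d)}$. The two sides of the uncentered identity have the same mean, so centering preserves it. This proves parts 2 and 3. $\square$

### B.2 Proof of Theorem 2

We choose $m$, $R$ and $A$ in that order, and then a constant $\Delta_0$. For $\Delta<\Delta_0$ the theorem holds by enlarging $K'$, because $\|\widehat W\|\le4R$. We may thus assume that $\Delta$ is large. The constants in Steps 1–3 do not depend on $m$ or $A$.

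Put $K_1:=4K/\theta$. With probability at least $1-\theta/4$,

$$T_0^{-1}\sum_{t\le T_0}\|\lambda_t\|^2\le K_1\quad\text{and}\quad\Omega\succeq I_F/K.$$

We condition on a factor path with these properties. By Assumption 4, this does not change the law of the shocks.

**Step 1: Deleting neighboring cells preserves the signal.** Let $f_i$ be the mean of $(1,\lambda_t')'$ in cell $i$, and put $\widetilde f_i:=m^{-1}\sum_{i'\sim i}f_{i'}$. For $\Delta\ge2m$ we have $m\ell\ge\Delta/2$, so Jensen's inequality gives

$$\frac1n\sum_i\|\widetilde f_i\|^2\le\frac1n\sum_i\|f_i\|^2\le K_2:=1+2K_1. \tag{B.5}$$

Let $f^s:=(1,\bar\lambda^{s\prime})'$. Since $\|\bar\lambda\|^2\le K_1$, there is a constant $c_1>0$ such that for every $v=(v_0,v_1')'$,

$$\frac1k\sum_s(v'f^s)^2=(v_0+v_1'\bar\lambda)^2+v_1'\Omega v_1\ge2c_1\|v\|^2.$$

Let $\widehat f^s$ be the average of the $f_i$ in fold $s$. Fewer than $m$ dates per fold were discarded, so Cauchy–Schwarz gives $k^{-1}\sum_s\|\widehat f^s-f^s\|^2\lesssim m/\Delta$.

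The matrix $G_f:=n^{-1}\sum_i\widetilde f_if_i'$ differs from $k^{-1}\sum_s\widehat f^s\widehat f^{s\prime}$ only by the terms with $|i-i'|\le1$. Their total norm is at most $3K_2/m$. Fix $m\ge\max\{3,6K_2/c_1\}$. Then for large $\Delta$,

$$v'G_fv\ge c_1\|v\|^2\ \text{ for all }v,\qquad\|G_f\|\le K_2. \tag{B.6}$$

**Step 2: Selection of controls.** For each $S$, write $x_i=N_Sf_i+v_i$ and $z_i=N_S\widetilde f_i+\widetilde v_i$. Here

$$N_S:=\begin{pmatrix}1&0\\C_S&M_S\end{pmatrix},$$

$v_i$ is the cell mean of $(0,u_{S,t}')'$, and $\widetilde v_i:=m^{-1}\sum_{i'\sim i}v_{i'}$. By Lemma A.1, $\|v_i\|_2,\|\widetilde v_i\|_2\lesssim\ell^{-1/2}$. With (B.5), this gives

$$\mathbb E\|G_S-N_SG_fN_S'\|\lesssim\ell^{-1/2}. \tag{B.7}$$

By the Cauchy–Binet formula, $\sum_S(\det N_S)^2=\det(M'M)\ge K^{-F}$. So some $S$ has $(\det N_S)^2\ge c_2:=K^{-F}/\binom JF$. Call $S$ *regular* if $(\det N_S)^2\ge c_2/2$. For regular $S$, both $N_S$ and its inverse have bounded norm.

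By (B.6), the singular values of $G_f$ lie in $[c_1,K_2]$. The determinant is Lipschitz on bounded sets. Hence (B.7) and Markov's inequality give a constant $K_3$ such that, for large $\Delta$ and with probability at least $1-\theta/4$,

$$\text{the selected set is regular, and }\|G_S^{-1}\|\le K_3\text{ for every regular }S. \tag{B.8}$$

There are boundedly many sets. We may therefore treat each regular $S$ as fixed and take union bounds.

**Step 3: Centering the clipped residual.** Put $W_S:=(M_S')^{-1}M_0$, and let $\rho_i$ be the cell mean of $u_{0t}-W_S'u_{S,t}$. The $\rho_i$ have a common law, and $\|\rho_i\|_2\le K_4/\sqrt\ell$ for a constant $K_4$.

If $A\ge9K_4$, then $\mathbb P(|\rho_i|>h/4)<1/5$. The continuous function $\mu\mapsto\mathbb E[\rho_i-\mu]_h$ is then positive at $-h/2$ and negative at $h/2$. Choose a zero $\mu$ between these points, and define

$$\xi_i:=[\rho_i-\mu]_h,\qquad\beta^\circ:=(C_0-W_S'C_S+\mu,\ W_S')'.$$

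Then $\mathbb E\xi_i=0$, $|\xi_i|\le h$ and $y_i-x_i'\beta^\circ=\rho_i-\mu$. Fix $R$ so that $\|\beta^\circ\|\le R$ whenever $h\le1$. The latter holds for large $\Delta$.

Next, define

$$\Gamma:=\frac1n\sum_i\|z_i\|\|x_i\|\,\mathbb 1\{|\rho_i-\mu|>h\}.$$

The event in the indicator has probability at most $4K_4^2/A^2$. Split $z_i$ and $x_i$ into their factor and shock parts. Bound the indicator by one in every term containing a shock part. By (B.5),

$$\mathbb E\Gamma\lesssim A^{-2}+\ell^{-1/2}.$$

Fix $A$ large enough. Then for large $\Delta$, with probability at least $1-\theta/4$,

$$\Gamma\le1/(8K_3)\quad\text{for every regular }S. \tag{B.9}$$

**Step 4: The clipped moment at $\beta^\circ$.** We show that

$$\mathbb E\Big\|\frac1n\sum_iz_i\xi_i\Big\|\lesssim T_0^{-1/2}+\Delta^{-\kappa}. \tag{B.10}$$

The factor part $n^{-1}\sum_iN_S\widetilde f_i\xi_i$ has mean zero. For $i\ne i'$, Lemma A.1 gives $|\operatorname{Cov}(\xi_i,\xi_{i'})|\lesssim h^2|i-i'|^{-p}$. The covariance matrix of $(\xi_i)$ thus has norm $\lesssim h^2$. By (B.5), the factor part has second moment $\lesssim h^2/n\lesssim1/T_0$.

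The shock part is $k^{-1}\sum_s\zeta_s$, where

$$\zeta_s:=m^{-2}\sum_{i\in\text{fold }s}\ \sum_{i'\sim i}v_{i'}\xi_i.$$

The vector $\zeta_s$ depends only on the shocks in fold $s$, and $\|\zeta_s\|_q\le Kh$. Apply Lemma A.1 with $r=r'=q$. Since $p(1-2/q)>1$, each coordinate of the shock part has variance $\lesssim h^2/k\lesssim1/T_0$.

It remains to bound its mean. Cells $i'\sim i$ are at least $\ell$ periods apart. Lemma A.1 with exponents $q$ and $\infty$ gives

$$\|\mathbb E\,v_{i'}\xi_i\|\lesssim a(\ell)^{1-1/q}\,\|v_{i'}\|_q\,h\lesssim\Delta^{-\kappa}.$$

This proves (B.10). For Gaussian shocks, part 2 of the lemma gives instead

$$\|\mathbb E\,v_{i'}\xi_i\|\lesssim a(\ell)\,\ell^{-1/2}h\lesssim\Delta^{-p-1}.$$

Put $\chi:=G_S^{-1}n^{-1}\sum_iz_i\xi_i$. Apply Markov's inequality to (B.10), allowing a total failure probability of $\theta/4$ over the regular sets. With unconditional probability at least $1-\theta$, the events (B.8) and (B.9) hold and the selected set satisfies

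$$\|\chi\|\lesssim T_0^{-1/2}+\Delta^{-\kappa}. \tag{B.11}$$

For Gaussian shocks, $p+1$ replaces $\kappa$. The rest of the proof is deterministic on this event.

**Step 5: The iteration.** Put $d_j:=\beta^\circ-\beta_j$, and suppose that $\|d_j\|\le r_j$. We claim that

$$\Big|\big[y_i-x_i'\beta_j\big]_{h+r_j\|x_i\|}-\xi_i-x_i'd_j\Big|\le2r_j\|x_i\|\,\mathbb 1\{|\rho_i-\mu|>h\}. \tag{B.12}$$

The residual being clipped is $\rho_i-\mu+x_i'd_j$. If $|\rho_i-\mu|\le h$, no clipping occurs and the left side is zero. If $\rho_i-\mu>h$, then $\xi_i=h$ and the clipped residual lies between $h+x_i'd_j$ and $h+r_j\|x_i\|$. The case $\rho_i-\mu<-h$ is symmetric. This proves (B.12).

Consequently, the argument of the projection in (2.3) equals $d_j+\chi+\omega_j$, where

$$\|\omega_j\|\le2K_3\Gamma r_j\le r_j/4.$$

If also $r_j\ge4\|\chi\|$, this vector has norm at most $3r_j/2$. The projection is then inactive, and $\|d_{j+1}\|=\|\chi+\omega_j\|\le r_{j+1}$.

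Let $j_*\le\infty$ be the first index with $r_j<4\|\chi\|$. Since $\|d_0\|\le R$, induction gives $\|d_j\|\le r_j$ for all $j\le j_*$. If the algorithm stops by time $j_*$, its error is at most $T_0^{-1/2}$. Otherwise, the projections limit all later movement to $\sum_{j\ge j_*}2r_j=4r_{j_*}$, so its error is at most $5r_{j_*}<20\|\chi\|$.

As $M_S'W_S=M_0$, we conclude that

$$\|M'\widehat W-M_0\|\le K\big(T_0^{-1/2}+20\|\chi\|\big).$$

Together with (B.11), this proves the theorem. $\square$

### B.3 Proof of Theorem 3

**Step 1: Upper bounds.** Theorem 2 bounds $\mathcal R_W$. For a series $X_t$, let $\nabla X$ be its post-treatment mean minus its pre-treatment mean. Put $\widehat\alpha:=\nabla Y_0-\widehat W'\nabla Y$. Then

$$\widehat\alpha-\bar\alpha=(M_0-M'\widehat W)'\nabla\lambda+(1,-\widehat W')\nabla U.$$

We have $\|\nabla\lambda\|_2\le2\sqrt K$ and $\|\widehat W\|\le4R$. Lemma A.1 gives $\|\nabla U\|_2\lesssim T_0^{-1/2}+T_1^{-1/2}$. Theorem 2 at level $\theta/2$ and Markov's inequality now bound $\mathcal R_\alpha$.

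**Step 2: The parametric lower bounds.** Take $M=(I_F,0)'$, zero intercepts and i.i.d. standard normal shocks. Let the factor equal $\lambda^{\rm det}$ before treatment and $\mathbf e_1$ afterward. Compare

$$(M_0,\alpha_{0t})=(0,T_0^{-1/2})\quad\text{with}\quad(M_0,\alpha_{0t})=(T_0^{-1/2}\mathbf e_1,0).$$

The two panels are Gaussian with identity covariance, and their means are at distance at most one. Their total variation distance is at most $1/\sqrt{2\pi}<1/2$. Lemma A.2 gives $\mathcal R_W,\mathcal R_\alpha\ge T_0^{-1/2}/2$.

Keeping $M_0=0$ and comparing $\alpha_{0t}=0$ with $\alpha_{0t}=T_1^{-1/2}$ gives $\mathcal R_\alpha\ge T_1^{-1/2}/2$ in the same way.

**Step 3: The identification lower bound.** Let $L$ be a large constant. If $\Delta^{-\kappa}<LT_0^{-1/2}$, Step 2 suffices. Otherwise,

$$k=T_0/\Delta\ge L^2\Delta^{2\kappa-1}=L^2\Delta^{2p(1-1/q)}\ge L^2\Delta^{2p/q}.$$

For $L$ large enough, the models of Corollary 3.1 then satisfy case 2 of Lemma A.2. Hence $\mathcal R_W,\mathcal R_\alpha\ge\varepsilon/2$. Combining this with Step 2 completes the proof. $\square$

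### B.4 Proof of Theorem 4

Use $b$, $H$ and $g_s$ from Section B.1, and note that $\varepsilon_2=bH^2$. Let $X$ be the centered version of $H\sum_sN_s'g_s$, where the $N_s'$ are independent Poisson variables with mean $b/\Delta$, independent of $\lambda^*$. The autocovariance function of $X$ is $\varepsilon_2$ times that of $\lambda^*$.

The number of bursts covering a date is Poisson with mean $b\le1$, so $\mathbb E|X_t|^q\lesssim bH^q\le1$. Deleting the bursts that cover date $0$ changes the process with probability at most $b$, and makes its past and future independent. Hence its mixing coefficients are at most $3b$. They vanish at lags $\tau\ge\Delta$, so they are bounded by $\tau^{-p}$.

Consider the two models

$$Y_t=\lambda_t^*+X_t,\qquad Y_{0t}=\big(\tfrac12\pm\varepsilon_2\big)\lambda_t^*+\big(\tfrac12\mp1\big)X_t.$$

Both satisfy Assumptions 1, 2 and 4, and have mean zero. The process

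$$Y_{0t}-Y_t/2=\pm(\varepsilon_2\lambda_t^*-X_t)$$

is uncorrelated with $Y_t$ at all leads and lags, and its own autocovariances do not depend on the sign. The two models therefore have the same autocovariance matrices. The claim about $\Omega$ follows from (C.1) below.

A probability limit determined by these moments is the same in both models, while the true weights differ by $2\varepsilon_2$. $\square$

## C Proof of Corollary 3.1

Let $\lambda_t^\circ\in\mathbb R^F$ consist of $F$ independent copies of $\lambda^*$, and put

$$\lambda_t:=\lambda_t^\circ+\mathbf e_1\mathbb 1\{t>T_0\}.$$

Take $M=(I_F,0)'$ and zero intercepts. In model $d\in\{0,1\}$, let $M_0=d\varepsilon\mathbf e_1$ and $\alpha_{0t}=(1-d)\varepsilon$. Let $(u_{0t},u_{1t})'=U_t^{(d)}$, independent of the factors, and set the other shocks to zero. The weights $d\varepsilon$ on the first control and $1-d\varepsilon$ on the subtracted control give a perfect fit.

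In both models, the factor shift and the treatment together add $(\varepsilon,1)$ to $(Y_{0t},Y_{1t})$ after $T_0$. The remaining controls are independent of these two series, and their law does not depend on $d$. By Theorem 1, the observed laws coincide. Assumptions 1, 2 and 4 hold, and $\mathbb E\|\lambda_t\|^2\le F+1$.

It remains to control $\Omega=k^{-1}\sum_s\bar\lambda^s\bar\lambda^{s\prime}-\bar\lambda\bar\lambda'$. By part 1 of Theorem 1, the fold means form a centered, stationary, 1-dependent sequence with covariance

$$\Big(1-\frac{\Delta^2-1}{3\Delta^2}\Big)I_F\succeq\tfrac23I_F.$$

Each coordinate has fourth moment at most $3+\Delta^{2p/q}$. Every entry of $k^{-1}\sum_s\bar\lambda^s\bar\lambda^{s\prime}$ therefore has variance at most $3(3+\Delta^{2p/q})/k$. Also $\mathbb E\|\bar\lambda\|^2\le3F/k$. The Chebyshev and Markov inequalities give

$$\mathbb P(\Omega\not\succeq I_F/2)\lesssim\Delta^{2p/q}/k. \tag{C.1}$$

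Finally, any statistic has the same law in the two models, while their treatment effects differ by $\varepsilon$. The claims about bias and tests follow. $\square$
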